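# Precision-Recall without a Large Negative Sample: Rare Halfspaces under Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba and Le showed that high precision and recall on a class of base rate $\mu$ cost a factor of $1/\mu$ more data than high accuracy, and argued that the extra negative examples cannot be discarded. We show that they can be discarded when the data is log-concave, even if the distribution is otherwise unknown and $\mu$ is arbitrarily small. For halfspaces in $\mathbb R^d$, one linear program attains precision and recall $1-\epsilon$ from $O(d/\epsilon)$ positive and $O(d)$ negative examples, a total that is optimal even for balanced classes. If the labels are arbitrary and some halfspace has precision and recall $1-\eta$, a polynomial-time algorithm attains $1-O(\eta)$. Finally, any minority halfspace can be learned from positive examples alone in time $\mathrm{poly}(d,1/\epsilon)$. So can any intersection of halfspaces in which each constraint removes a constant fraction of what the others leave. None of these bounds depends on $\mu$. We also show that $\Omega(1/\mu)$ negative examples can be needed for a mixture of just three Gaussians, and that statistical query algorithms cannot do without the condition on the constraints.

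## 1 Introduction

Examples of a rare class are often collected deliberately. A hospital keeps records of its cardiac arrests, and a chemist keeps a list of the compounds that bind to a target. The usual practice is to pair such a collection with a modest random sample of negatives and train on the result. Juba and Le 2017 gave a reason to distrust this practice. They observed that precision and recall $1-\epsilon$ amount to an error rate of order $\mu\epsilon$, and concluded that $\Theta(d/(\mu\epsilon))$ random examples are needed for a class of VC-dimension $d$. They argued further that the negatives in this sample are not surplus, since a classifier that is right on a thousand negatives may still raise far too many false alarms for an event that occurs once in a million. Their advice was to look for prior knowledge that could take the place of data.

We show that a standard, nonparametric piece of prior knowledge takes the place of essentially all of the negative data. Suppose that the features follow a *log-concave* distribution, such as a Gaussian, a product of exponentials, or the uniform distribution on a convex body. The learner knows nothing else about the distribution, and does not know $\mu$. We obtain three algorithms whose costs do not depend on $\mu$.

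1. A halfspace can be learned to precision and recall $1-\epsilon$ from $O(d/\epsilon)$ positives and the *average* of $O(d)$ negatives (Theorem 8).
2. Under arbitrary label noise, if some halfspace has precision and recall $1-\eta$, we find one with $1-O(\eta)$ in time $\mathrm{poly}(d,1/\eta)$ (Theorem 11).
3. With no negatives at all, a minority halfspace can be learned in time $\mathrm{poly}(d,1/\epsilon)$, and so can an intersection of any number of "binding" halfspaces (Theorem 13). The exponent here is a large constant that we do not compute.

The difficulty is that such a learner may never see a negative example anywhere near the boundary, so it cannot even measure its own precision. Our main observation is that it does not need to. There are points on the true boundary, which we call *pivots*, such that any halfspace that excludes the pivot and has high recall automatically has high precision. The three algorithms differ mainly in how they locate a pivot.

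Halfspaces under log-concave distributions have been studied extensively for accuracy. Balcan and Long 2013 obtained the optimal sample complexity for homogeneous halfspaces, and Awasthi, Balcan, and Long 2017 obtained a constant-factor agnostic approximation. Diakonikolas, Kane, and Ma 2026 and Zheng 2026 recently gave improved agnostic learners for arbitrary offsets. These works draw examples from the joint distribution, and need $\Omega(1/\mu)$ of them to give nontrivial precision and recall. Zheng uses the segment between the two class means to center a *balanced* target. We use the same segment, and show that it controls precision however rare the class is.

Guarantees relative to $\mu$ from positive examples were obtained by De, Diakonikolas, and Servedio 2015 and by Canonne, De, and Servedio 2020, but for a *known* background distribution. For an unknown one, the closest result is due to Lee, Mehrotra, and Zampetakis 2024, who learn a halfspace of constant mass from positive examples in polynomial time when the distribution is Gaussian. To our knowledge, ours are the first fully polynomial guarantees for an unknown log-concave distribution and unrestricted rarity. Theorem 13 also covers learning a parallelepiped (Frieze, Jerrum, and Kannan, 1996) or a simplex (Anderson, Goyal, and Rademacher, 2013) from uniform samples, without using the independence structure on which those algorithms rely.

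Section 2 sets up the model and shows that negatives are in general expensive. Section 3 introduces pivots and proves the first two results, and Section 4 proves the third. Sections 5 and 6 give conclusions and open questions.

## 2 The Cost of Negative Examples

### 2.1 Counting the Two Classes Separately

Let $D$ be a distribution on $\mathbb R^d$, $d\ge2$, and let the positive class be a set $K$ with $\mu=D(K)>0$. Write $P$ and $N$ for $D$ conditioned on $K$ and on its complement. A hypothesis $S\subseteq\mathbb R^d$ has *recall* $P(S)$ and *precision* $D(S\cap K)/D(S)$. Both are $1-O(\epsilon)$ whenever $D(S\,\triangle\, K)\le\epsilon\mu$.

The learner draws independent examples from $P$ and from $N$, and we count the two kinds separately. Precision is still measured under $D$. Of course, if positives can only be found by waiting for them, each costs $1/\mu$ draws from $D$. The question is then how many of the accompanying negatives have to be kept.

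As usual for continuous distributions, we treat examples as exact real vectors. We count a linear program, semidefinite program, or eigenvector computation of polynomial size as polynomial time.

### 2.2 Three Gaussians Force a Large Negative Sample

Juba and Le's lower bound concerns the total number of examples. We first confirm their contention about the negatives in particular.

**Theorem 1** *For large $d$ and $\mu\le1/100$, consider any learner that uses at most $e^{d/100}$ positives and $1/(100\mu)$ negatives. There are a mixture of three Gaussians in $\mathbb R^{d+1}$ and a halfspace of base rate in $[\mu/2,2\mu]$ on which it fails to reach precision and recall $0.9$ with probability at least $1/2$.*

**Proof:** Write points as $(x_0,x)$, draw $\xi\sim\mathcal N(0,I_d)$, and let $\sigma$ be sufficiently small given $d$ and $\mu$. Put
$$A=\mathcal N\big(0,\mathrm{diag}(\sigma^2,(1+\sigma^2)I_d)\big),\qquad B_\xi=\mathcal N((0,\xi),\sigma^2I),\qquad Z=\mathcal N((1,0),\sigma^2I),$$
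so that $\mathbb E_\xi B_\xi=A$. Let $D=\mu A+\mu B_\xi+(1-2\mu)Z$ and $K=\{x_0+\langle\xi,x\rangle/d\le1/2\}$.

With probability $1-o(1)$ we have $|\xi|^2/d\in[0.9,1.1]$. Then $A(K)\ge1-e^{-d/16}$, while $B_\xi(K)$ and $Z(K)$ tend to zero with $\sigma$. In total variation, $P$ is within $2e^{-d/16}$ of $A$, and $N$ is within $4\mu$ of $Z$. So the learner's output is within $0.05$ of a random set $S$ that is independent of $\xi$.

Success requires $A(S)\ge0.8$ and $B_\xi(S)\le0.2$. Given the first, Markov's inequality for $1-B_\xi(S)$ shows that the second has probability at most $1/4$. The average success probability is therefore at most $0.3+o(1)$. ■

Even for one Gaussian, a standard classifier can fail on an undersampled data set. If $D=\mathcal N(0,1)$ and $K=[t,\infty)$, the maximum-margin threshold on a sample of fixed size is about $t/2$, and its precision tends to zero as $t$ grows.

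## 3 Under Log-Concavity, Recall Controls Precision

### 3.1 Relating Depth, Pivots, Precision, and Recall

A distribution is log-concave if it has a density whose logarithm is concave. We use the upper semicontinuous version of the density. Log-concavity is preserved by taking marginals and by conditioning on convex sets, and the tail function of a one-dimensional marginal is log-concave. *Isotropic* means having mean zero and identity covariance. We use three standard facts (Lovász and Vempala, 2007; Klivans, Long, and Tang, 2009; Fradelizi, 1997), in which $c,C$ denote positive constants.

- **(L1)** An isotropic log-concave density in dimension at most three is bounded by $Ce^{-c|x|}$. In dimension one it is also bounded by $1$.
- **(L2)** A closed halfspace containing the mean of a log-concave distribution has mass at least $1/e$.
- **(L3)** A log-concave density on $\mathbb R^d$ is at least $e^{-d}$ times its maximum at its mean.

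**Definition 2** *The* depth *of a point is the least mass of a closed halfspace containing it. A point is* central *if its depth is at least $1/4$. A distribution is* $\rho$-rounded *if its mean has norm at most $\rho$ and its covariance is within $\rho$ of $I$ in operator norm.* Rounded *means $1/20$-rounded.*

Depth does not decrease under projection. For a log-concave distribution, (L1) and (L2) show that every point within Mahalanobis distance $1/10$ of the mean is central. In particular, the origin is central if the distribution is rounded.

**Lemma 3** *Let $f$ be a log-concave density in dimension at most three, and let $x$ have depth $\alpha$. If $f(y)\le C_0e^{-c_0|y|}$ everywhere, then $f(x)\ge c\alpha^2$, where $c$ depends on $C_0,c_0$. In all cases, $f(x)\ge c\alpha^2\sup f$ for an absolute $c$.*

**Proof:** The convex set $\{f>f(x)\}$ does not contain $x$, so $f\le f(x)$ on some open halfspace with $x$ on its boundary. Hence $\alpha\le\int\sqrt{f(x)C_0e^{-c_0|y|}}\,dy$. The second claim is affine invariant, and follows from the first in isotropic coordinates. ■

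For the rest of this subsection, $D$ is log-concave and $H$ is a halfspace with $0<\mu=D(H)\le1-\gamma$. Constants may depend on $\gamma$, but never on $d$, $\mu$, or $D$. We choose coordinates in which the *positive* distribution $P$ is rounded. Let $u$ be the inner unit normal of $H$ and $\ell$ the signed distance to $\partial H$, so that $H=\{\ell\ge0\}$.

For a subspace $E\ni u$ of dimension at most three, let $F_E$ be the marginal density of $D$ on $E$, divided by $\mu$. It is log-concave, and on $H$ it is the marginal density of $P$. When working in $E$, we identify points with their projections.

**Lemma 4** *Every central point $a$ of $P$ has $\ell(a)\ge1/16$, and $F_E\ge c$ on the ball of radius $1/16$ around $a$. Moreover, for all $x\in E$,*
$$F_E(x)\le C\exp\big(C\,\mathrm{dist}(x,H)-c|x|\big).$$

**Proof:** On $H$, the upper bound is (L1). The one-dimensional marginals of $P$ have density at most $2$, so points within $1/16$ of $a$ have depth at least $1/8$. They therefore lie in $H$, and Lemma 3 applies to them.

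For $x\notin H$, put $\lambda=\ell(0)/(\ell(0)+\mathrm{dist}(x,H))$, so that $\lambda x\in\partial H$. Log-concavity and $F_E(0)\ge c$ give
$$F_E(x)\le F_E(0)\big(F_E(\lambda x)/F_E(0)\big)^{1/\lambda}\le C^{1+1/\lambda}e^{-c|x|}.$$
Finally, $1/\lambda\le1+16\,\mathrm{dist}(x,H)$. ■

**Definition 5 (Pivot)** *A point $p\in\partial H$ is an* $r$-pivot *if, for every two-dimensional subspace $E\ni u$, we have $F_E\ge r$ on the disc of radius $r$ around $p$.*

Taking $E\ni p$ in Lemma 4 shows that $|p|$ is bounded in terms of $r$.

**Lemma 6 (Recall controls precision)** *Let $p$ be an $r$-pivot. Let $\hat H$ be a halfspace whose interior does not contain $p$, with $P(\hat H)\ge1-\beta$. There are $c_r,C_r>0$ such that if $\beta\le c_r$, then*
$$\mathrm{dist}(x,H)\le C_r\beta(1+|x|)\ \text{ for all }x\in\hat H,\qquad\text{and}\qquad D(\hat H\setminus H)\le C_r\beta\mu .$$

**Proof:** Let $\hat u$ be the inner unit normal of $\hat H$, and $\theta$ its angle with $u$. Then $\hat H\subseteq H'=\{\langle\hat u,x-p\rangle\ge0\}$. In a plane $E\ni u,\hat u$, the sets $H\setminus H'$ and $H'\setminus H$ are opposite sectors with apex $p$ and angle $\theta$. The first has $P$-mass at least $r^3\theta/2$, so $\theta\le2\beta/r^3$.

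Every $x\in H'$ has $\mathrm{dist}(x,H)\le\theta|x-p|$, which proves the first claim. For small $\theta$, Lemma 4 now gives $F_E(x)\le C_re^{-c|x|/2}$ on the second sector. Its integral over that sector is at most $C_r\theta$. ■

**Lemma 7** *If $a$ is central for $P$ and $z$ is central for $N$, then the segment from $a$ to $z$ crosses $\partial H$ at a $c$-pivot.*

**Proof:** Write the crossing point as $p=\lambda a+(1-\lambda)z$. The function $G(t)=D(\ell\ge t)$ is log-concave. Centrality gives $G(\ell(a))\ge\mu/4$ and $G(\ell(z))\ge\mu+(1-\mu)/4\ge(1+\gamma/4)\mu$. Therefore
$$\mu=G(0)\ge\mu\,4^{-\lambda}(1+\gamma/4)^{1-\lambda},$$
which forces $\lambda\ge c$.

The point $z$ has depth at least $\gamma/4$ for $D$, so Lemma 3 gives $F_E(z)\ge c\sup F_E\ge c'$. By Lemma 4, $F_E\ge c$ on the disc of radius $1/16$ around $a$. Thus $F_E$ is bounded below on the convex hull of $z$ and this disc, which contains the disc of radius $\lambda/16$ around $p$. ■

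### 3.2 Optimal Sample Complexity from One Linear Program

Let $a$ be the average of $O(d+\log\frac1\delta)$ positives, and $z$ the average of as many negatives. Draw a second batch of $n$ positives. Over affine functions $h$, solve
$$\text{minimize } h(z)\quad\text{subject to}\quad h(a)=1,\quad h(x)\ge0\text{ for every positive example }x. \tag{1}$$
Break ties lexicographically, and output $\hat H=\{h\ge0\}$.

**Theorem 8** *Let $D$ be log-concave and $H$ a halfspace with $0<D(H)\le1/2$. With $n=O(\frac1\epsilon(d+\log\frac1\delta))$, the halfspace $\hat H$ has precision and recall at least $1-\epsilon$ with probability $1-\delta$.*

**Proof:** For the analysis, use coordinates in which $P$ is rounded. Isotropic log-concave distributions have uniformly subexponential marginals. So Bernstein's inequality over a $1/2$-net of the sphere shows that, with probability $1-\delta/2$, each of $a$ and $z$ is within Mahalanobis distance $1/10$ of its class mean. They are then central, and Lemma 7 gives a $c$-pivot $p$ between them.

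Almost surely $a$ is interior to the convex hull of the first batch, so the constraints from that batch already make the feasible region bounded. The function $\ell/\ell(a)$ is feasible. The optimum $h$ agrees with it at $a$ and is no larger at $z$. Hence $h(p)\le0$.

For the recall we use the stable compression argument of Bousquet et al. 2020. Condition on the first batch and on $z$, and split the second batch into $2d$ equal blocks. The program has $d$ free variables, so its optimum is determined by at most $d$ constraints from the second batch. It is therefore unchanged if we keep only a suitable $d$ of the blocks. There are at most $4^d$ choices of blocks, and each gives a solution independent of the other $n/2$ points. Thus
$$\Pr[P(\hat H)<1-\beta]\le4^d(1-\beta)^{n/2}.$$
Take $\beta=c\epsilon$, choose $n$ to make this at most $\delta/2$, and apply Lemma 6. ■

**Recap** At $\mu=1/2$, homogeneous halfspaces under the uniform distribution on a ball already require $\Omega(\frac1\epsilon(d+\log\frac1\delta))$ examples (Long, 1995; Balcan and Long, 2013). That bound applies in our model, since reflecting a labeled example through the origin produces an example of the other class. So Theorem 8 learns a class of any rarity for the optimal cost of a balanced one. The negatives enter only through their mean. This mirrors a finding of Owen 2007, that in infinitely imbalanced logistic regression the *positives* enter only through their mean.

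### 3.3 Precision-Recall with Arbitrary Label Noise

One mislabeled point can ruin (1). To handle noise we first need to round $P$ robustly, for which we use two known results. The first is the recently proved Kannan–Lovász–Simonovits conjecture, together with the cumulant bound established in its proof. The $j$th *cumulant tensor* $T_j$ of $X$ is the $j$th derivative of $\log\mathbb Ee^{\langle\theta,X\rangle}$ at $\theta=0$.

**Theorem 9 (Bizeul, Klartag, and Lehec (2026))** *There is a constant $C$ such that every isotropic log-concave $X$, in any dimension, satisfies $\mathrm{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for smooth $f$. Also, $\|T_j(v,\cdot,\dots,\cdot)\|_F\le C^{j-1}(j-1)!\,|v|$ for all $j\ge2$ and all $v$.*

**Theorem 10 (Kothari, Steinhardt, and Steurer (2018))** *Suppose a distribution satisfies the above Poincaré inequality in isotropic position. Given $\mathrm{poly}(d)$ samples, a sufficiently small constant fraction $\eta$ of which are replaced adversarially, a polynomial-time algorithm with high probability estimates the mean to Mahalanobis error $O(\eta^{3/4})$ and the covariance to within a factor $1\pm O(\sqrt\eta)$ in the semidefinite order.*

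Now let the examples carry arbitrary labels $b\in\{0,1\}$. The learner samples from $\tilde P$ and $\tilde N$, the distributions of $x$ given $b=1$ and $b=0$, and precision and recall refer to $b$.

**Theorem 11** *Suppose that the marginal $D$ is log-concave, $0<\Pr[b=1]\le1/2$, and some halfspace has precision and recall at least $1-\eta$. Given $\eta>0$, an algorithm running in time $\mathrm{poly}(d,1/\eta)$ returns, with probability $9/10$, a halfspace with precision and recall at least $1-C\eta$. Here $C$ is an absolute constant.*

The refinement step below adapts the averaged perceptron updates and localization used in noise-tolerant learning (Blum et al., 1998; Awasthi, Balcan, and Long, 2017; Diakonikolas et al., 2020), but uses only one of the two labels.

**Proof:** We may assume that $\eta$ is below a small constant. Let $H$ be the good halfspace, and define $\mu,P,N$ from $H$. The true positives have mass at least $(1-\eta)\max\{\mu,\Pr[b=1]\}$. It follows that $\mu\le2/3$, that $\tilde P\le2D/\mu$ as measures, and that $\tilde P$ and $\tilde N$ are within $\eta$ and $2\eta$ of $P$ and $N$ in total variation. It suffices to find $\hat H$ with $D(\hat H\,\triangle\, H)\le C\eta\mu$.

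*Searching for the pivot.* By Theorems 9 and 10, we can find coordinates in which $P$ is rounded, and a point $z$ that is central for $N$. By Lemma 7, the segment from $0$ to $z$ contains an $r$-pivot $p$, where $r$ is an absolute constant and $|p|\le C$. For each point $p_j=j\eta z/|z|$ with $1\le j\le C/\eta$, we run the procedure below, which lists halfspaces with $p_j$ on their boundary. Let $p_{j^*}$ be the last of these points on the segment $[0,p]$. We will show that the list for $j^*$ contains a halfspace of $\tilde P$-mass at least $1-C_1\eta$.

Estimate the mass of every listed halfspace to within $\eta$. Among those with estimate at least $1-(C_1+1)\eta$, return one with the least $j$. It has $P$-mass $1-O(\eta)$, so the origin, being central, is in its interior. Since $j\le j^*$, the pivot is not. Lemma 6 then finishes the proof.

We describe the procedure for $j=j^*$, with the origin moved to $p_{j^*}$. Let $a$ be the old origin. Then $\langle u,a\rangle\ge c$ and $|a|\le C$. We have
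$$\{\langle u,x\rangle\ge0\}\subseteq H\subseteq\{\langle u,x\rangle\ge-\eta\},\qquad \tilde P(\langle u,x\rangle<0)\le3\eta .$$
In every plane $E\ni u$, we have $F_E\ge r$ on the disc of radius $r/2$ around $0$. The upper bound in Lemma 4 still holds, with different constants.

*Warm start.* Let $L(w)=\mathbb E_P\max\{0,-\langle w,x\rangle\}$. Then $L(u)\le\eta$. Integrating over a sector of the disc shows that $L(w)\ge c\theta^2$ for a unit vector $w$ at angle $\theta$ from $u$.

Draw $n=\mathrm{poly}(d,1/\eta)$ points $x_i$ from $\tilde P$. With high probability, all but $2\eta n$ of them agree with a coupled sample from $P$ whose second moment matrix is at most $CI$ and whose empirical loss is within $\eta$ of $L$ on the unit sphere. So a semidefinite program finds weights $0\le q_i\le1/n$ with $\sum q_i\ge1-2\eta$ and $\sum q_ix_ix_i^\top\preceq CI$. The weighted sample and the clean sample share mass $1-4\eta$. By Cauchy–Schwarz, the weighted loss is within $C\sqrt\eta$ of $L$ on the unit sphere.

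Minimize the weighted loss over $\{v:\langle v,a\rangle=1\}$. Comparison with $u/\langle u,a\rangle$ shows that the minimizer $v$ has weighted loss at most $C\sqrt\eta$, and $|v|\ge1/|a|\ge c$. So $w=v/|v|$ is at angle at most $C\eta^{1/4}$ from $u$.

*Refinement.* Let $A$ be a large constant and $\sigma=A\eta$. The constants $c,C$ in this step do not depend on $A$. For a unit vector $w$ at angle $\theta\le C\eta^{1/4}$ from $u$, put
$$B=\{-\sigma\le\langle w,x\rangle\le0\},\qquad g=\sigma^{-1}\,\mathbb E_{\tilde P}[x\mathbf 1_B].$$
In any subspace $E\ni u,w$ of dimension at most three, points of $B$ have $\mathrm{dist}(x,H)\le\sigma+\theta|x|$. So Lemma 4 gives $F_E\le Ce^{-c|x|}$ on $B$. As $\tilde P\le2D/\mu$,
$$\mathbb E_{\tilde P}\big[(1+\langle v,x\rangle^2)\mathbf 1_B\big]\le C\sigma\quad\text{for all unit }v. \tag{2}$$
Hence $|g|\le C$, and polynomially many fresh examples give an estimate $\hat g$ with $|\hat g-g|\le\sigma$. Also $\langle w,g\rangle\le0$.

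Suppose $\theta\ge A\sigma$. In the plane of $u$ and $w$, take coordinates with $w=(1,0)$ and $u=(\cos\theta,\sin\theta)$. On the rectangle $[-\sigma,0]\times[r/8,r/4]$ we have $\langle u,x\rangle\ge c\theta$, and this rectangle has $\tilde P$-mass at least $c\sigma-\eta$. Negative contributions to $\langle u,g\rangle$ come from a set of $\tilde P$-mass at most $3\eta$. Writing $u=w+(u-w)$ and using (2) gives $\mathbb E_{\tilde P}[\langle u,x\rangle^2\mathbf 1_B]\le C\sigma\theta^2$. By Cauchy–Schwarz, for large $A$,
$$\sigma\langle u,g\rangle\ge c\theta(c\sigma-\eta)-\sqrt{3\eta\cdot C\sigma\theta^2}\ge c'\sigma\theta .$$
Replace $w$ by the normalization of $w+\sigma\hat g$. We have $|w+\sigma\hat g|\le1+C\sigma^2$ and $\langle u,w+\sigma\hat g\rangle\ge\cos\theta+(c'A-1)\sigma^2$. For large $A$, the update therefore increases $\cos\theta$ by at least $\sigma^2$.

List the halfspaces $\{\langle w,x\rangle\ge0\}$ for the first $\lceil\sigma^{-2}\rceil+1$ iterates. One of them has $\theta<A^2\eta$, and by (L1) its $\tilde P$-mass is at least $1-3\eta-C\theta\ge1-C_1\eta$. ■

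## 4 Learning with No Negative Examples

Positives alone need not identify the target. If $P$ is uniform on a cube, any facet could be the boundary of $H$, with the other facets bounding the support of $D$. But precision and recall do not require identification: we can find every facet that might be the boundary, and enforce them all. This also handles classes that are rare because they must meet many conditions.

**Definition 12** *An intersection of halfspaces $K=H_1\cap\dots\cap H_k$ with $D(K)>0$ is* $\gamma$-binding *if $D(K)\le(1-\gamma)\,D\big(\bigcap_{j\ne i}H_j\big)$ for every $i$.*

A single halfspace with $\mu\le1/2$ is $1/2$-binding. So is an orthant under a symmetric product distribution, for which $\mu=2^{-d}$. So is a simplex or parallelepiped, under the uniform distribution on a large ball.

**Theorem 13** *For every $\gamma>0$ there is an algorithm that uses only positive examples, runs in time $(d/\epsilon)^{O_\gamma(1)}$, and has the following guarantee. For every log-concave $D$ and every $\gamma$-binding intersection of halfspaces, with probability $9/10$ it returns a polytope with precision and recall at least $1-\epsilon$.*

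We first list all the facets to constant accuracy. We then turn each rough facet into a pivot, and use (1) to reach high accuracy.

### 4.1 Listing the Supporting Halfspaces

A random variable that is bounded above cannot have an independent Gaussian summand. We need a version of this fact that involves only finitely many cumulants.

**Lemma 14** *For every $\rho>0$ there is an $m\ge3$ with the following property. Let $W$ and $Y$ be centered random variables, each log-concave with variance at most $300$, such that $W\le2$ almost surely. Suppose that every joint cumulant of order $3,\dots,m$ in which $Y$ appears once or twice has absolute value at most $1/m$. Then $|\mathbb E WY|<\rho$.*

**Proof:** Otherwise there is a counterexample for every $m$. These have uniformly exponential tails, so a subsequence converges in law and in all moments. The limit $(W,Y)$ has exponential tails, $W\le2$, and $\alpha=\mathbb EWY\ne0$. All its cumulants of order at least three with one or two copies of $Y$ vanish. With $\nu=\mathbb EY^2>0$, this says that for $s$ near zero,
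$$\mathbb E[Ye^{sW}]=\alpha s\,\mathbb Ee^{sW},\qquad\mathbb E[Y^2e^{sW}]=(\nu+\alpha^2s^2)\,\mathbb Ee^{sW}.$$
Since $W\le2$, both sides are analytic on a half-plane $\mathrm{Re}\,s>-c$. So the identities hold for all $s\ge0$.

Let a subscript $s$ denote the law reweighted by $e^{sW}$. Then $\mathrm{Var}_sY=\nu$ and $\mathrm{Cov}_s(W,Y)=\frac{d}{ds}\mathbb E_sY=\alpha$. By Cauchy–Schwarz, $\frac d{ds}\mathbb E_sW=\mathrm{Var}_sW\ge\alpha^2/\nu$ for all $s\ge0$. This contradicts $W\le2$. ■

The next lemma uses random contractions, a tool from tensor decomposition (Ma, Shi, and Steurer, 2016). Our tensors need not have any low-rank decomposition, and Theorem 9 takes the place of that assumption.

**Lemma 15** *Let $\rho\le1/20$ and let $P$ be $\rho$-rounded and log-concave. From samples of $P$, in time $d^{O_\rho(1)}$, we can compute a list that with probability $0.98$ contains a vector within $54\rho$ of every point of*
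$$P^\circ=\{w:\langle w,X\rangle\le1\text{ almost surely for }X\sim P\}.$$

**Proof:** As in Lemma 4, all $w\in P^\circ$ have $|w|\le16$. Take $m$ from Lemma 14 and put $\tau=1/(80m)$. Each entry of $T_j$ is a fixed polynomial in moments of order at most $j$. By Chebyshev's inequality, $d^{O_\rho(1)}$ samples give, with probability $0.99$, symmetric estimates with $\|\hat T_j-T_j\|_F\le16^{-m}\tau$ for $3\le j\le m$. By Theorem 9 there is a constant $B=B(\rho)$ such that contracting any of these $T_j$ or $\hat T_j$ with a unit vector leaves Frobenius norm at most $B$.

For a tensor $G$ of order $j-2$, let $T[G]$ be the matrix obtained by contracting $T$ with $G$. Put $\sigma=\tau/(2B\sqrt{2\ln 2d})$. One *guess* is generated as follows.

1. For $3\le j\le m$, draw $G_j$ with independent $\mathcal N(0,\sigma^2)$ entries, and set $A_j=\hat T_j[G_j]$.
2. Let $V$ be the span of all eigenvectors of the $A_j$ with eigenvalue exceeding $3\tau$ in absolute value.
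3. Output a uniform point of the ball of radius $17$ in $V$.

Fix $w\in P^\circ$. We claim that a guess is within $18\rho$ of $w$ with probability at least $d^{-C}$, where $C=C(\rho)$.

The matrix $A_j$ is a Gaussian series with variance parameter $\sigma^2\max_{|v|=1}\|\hat T_j(v,\cdot,\dots,\cdot)\|_F^2\le\sigma^2B^2$. Hence $\mathbb E\|A_j\|\le\sigma B\sqrt{2\ln2d}=\tau/2$ (Tropp, 2015, Theorem 4.1.1). So the symmetric set $\mathcal A=\{G:\|\hat T_j[G]\|\le\tau\}$ has probability at least $1/2$. For $J=w^{\otimes(j-2)}$, symmetry gives
$$\Pr[G_j\in J+\mathcal A]=e^{-\|J\|_F^2/2\sigma^2}\,\mathbb E\big[\mathbf 1_{\mathcal A}(G_j)\cosh(\langle J,G_j\rangle/\sigma^2)\big]\ge d^{-O_\rho(1)} .$$
Thus, with probability $d^{-O_\rho(1)}$, every $A_j$ is within $2\tau$ of $M_j=T_j[w^{\otimes(j-2)}]$ in operator norm. Suppose that this occurs.

By Weyl's inequality, $A_j$ has no more singular values above $3\tau$ than $M_j$ has above $\tau$. Since $\|M_j\|_F\le16^mB$, we get $\dim V=O_\rho(1)$.

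If $w\notin V$, let $v$ be the unit vector along the component of $w$ orthogonal to $V$. Then $|M_jv|\le5\tau$ for every $j$. Put $W=\langle w,X-\mathbb EX\rangle\le2$ and $Y=\langle v,X-\mathbb EX\rangle$. Their cumulants of order $j$ with one or two copies of $Y$ are $w^\top M_jv$ and $v^\top M_jv$, both at most $80\tau=1/m$ in absolute value. Lemma 14 gives
$$\mathrm{dist}(w,V)=\langle w,v\rangle\le\mathbb EWY+16\rho\le17\rho .$$
The guess is within $\rho$ of the projection of $w$ onto $V$ with probability $(\rho/17)^{\dim V}$. This proves the claim.

Finally, take a maximal subset of $P^\circ$ with pairwise distances above $36\rho$. The $18\rho$-balls around its points are disjoint, so by the claim there are at most $d^C$ of them. Polynomially many guesses hit them all with probability $0.99$. ■

### 4.2 From a Rough Facet to a Pivot

The average of the positives near the boundary can stand in for the average of the negatives.

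**Lemma 16** *In the setting of Section 3.1, there are $s,\rho_1,c>0$, depending only on $\gamma$, such that the following holds. Let $\tilde\ell$ be an affine function whose coefficient vector is within $\rho_1$ of that of $\ell$. Then $P(\tilde\ell\le s)\ge c$. If $z$ is within $s$ of $\mathbb E_P[X\mid\tilde\ell(X)\le s]$, then the ray from $0$ through $z$ meets $\partial H$ at a $c$-pivot.*

**Proof:** Lemma 7, applied to the class means, gives an $r$-pivot $p_0$ with $r=r(\gamma)$. Let $s\le r/2$. Until we fix $s$, constants do not depend on it. The slab $\{0\le\ell\le s\}$ has $P$-mass at least $r^2s$. Let $R$ be $P$ conditioned on the slab, and let $y$ be the mean of $R$.

Fix a plane $E\ni u$, and let $\xi$ be its coordinate orthogonal to $u$. In the coordinates $(\xi,\ell/s)$, the marginal of $R$ has a log-concave density $f$ on $\mathbb R\times[0,1]$ with
$$f\le F_E/r^2\le Ce^{-c|\xi|}.$$
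So in these coordinates $|y-p_0|\le C$, and every strip of width $t$ has mass at most $Ct$. By (L2), the point $y'=y+\lambda(y-p_0)$ is central for $f$ when $\lambda$ is a small constant. Lemma 3 gives $f(y')\ge c$, and hence $F_E(y')\ge c$.

Now $y=(y'+\lambda p_0)/(1+\lambda)$, and $F_E\ge r$ on the disc of radius $r$ around $p_0$. By log-concavity, in the original coordinates $F_E\ge r_1$ on a disc of radius $r_1$ around $y$, where $r_1$ depends on neither $E$ nor $s$. Taking $E\ni y$ shows that $|y|\le C$.

Suppose $|z-y|\le2s$. Then $|\ell(z)|\le3s$, while $\ell(0)\ge1/16$. For small $s$, the ray through $z$ therefore meets $\partial H$ within $Cs$ of $y$. Fix $s$ so that $Cs\le r_1/2$. The meeting point is then an $r_1/2$-pivot.

It remains to compare the two slabs. The events $\{\ell\le s\}$ and $\{\tilde\ell\le s\}$ differ with probability at most
$$P(|\ell-s|\le\sqrt{\rho_1})+P(|\ell-\tilde\ell|>\sqrt{\rho_1})\le C\sqrt{\rho_1}.$$
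For small $\rho_1$, the second event thus has probability at least $r^2s/2$. By Cauchy–Schwarz in each direction, its conditional mean is within $C\rho_1^{1/4}/s\le s$ of $y$. ■

**Proof of Theorem 13:** Let $D_i$ be $D$ conditioned on $\bigcap_{j\ne i}H_j$. It is log-concave, $D_i(H_i)\le1-\gamma$, and conditioning it on $H_i$ gives $P$. So Section 3.1 applies to every pair $(D_i,H_i)$, with the same $P$.

Using the empirical mean and covariance, make $P$ $\rho$-rounded for a small $\rho=\rho(\gamma)$. Write $H_i=\{\langle w_i,x\rangle\le1\}$. Then $w_i\in P^\circ$, and $|w_i|\ge c$ because $\partial H_i$ contains a pivot of bounded norm. Compute the list of Lemma 15, and let $M$ be its length.

Draw $O(\frac d\beta\log\frac1\beta)$ more positives, for a $\beta$ to be chosen. By the VC bound, with probability $0.99$ every halfspace containing them has $P$-mass at least $1-\beta$. In particular, the origin is interior to their convex hull.

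For each nonzero $w$ on the list, set $\tilde\ell=(1-\langle w,\cdot\rangle)/|w|$. Estimate $z=\mathbb E_P[X\mid\tilde\ell\le s]$ from polynomially many fresh examples, skipping $w$ if none of them qualifies. Solve (1) with $a=0$ and this $z$. Output the intersection $S$ of all the resulting halfspaces with the cube $[-R,R]^d$, where $R=\sqrt{8d/\epsilon}$.

By Markov's inequality and a union bound, $P(S)\ge1-\epsilon/4-M\beta$.

For small $\rho$, every $i$ has an entry on the list that satisfies the hypothesis of Lemma 16 for $H_i$. By Chebyshev's inequality, with probability $0.99$ the estimates $z$ for all such entries are accurate to within $s$. For such an entry, the optimum of (1) is at most $1-\langle w_i,\cdot\rangle$ along the ray through $z$, and so is nonpositive at a pivot. By Lemma 6, every $x\in S$ satisfies
$$\mathrm{dist}(x,H_i)\le t:=C\beta(1+R\sqrt d)\quad\text{for all }i.$$

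The mean $\bar x$ of $P$ is at distance at least $1/16$ from every $\partial H_i$. So $S\subseteq\bar x+(1+16t)(K-\bar x)$. Let $f$ be the density of $D$. For $x\in K$, (L3) applied to $P$ gives $f(x)\le e^df(\bar x)$. By log-concavity,
$$f\big(\bar x+(1+16t)(x-\bar x)\big)\le f(x)\big(f(x)/f(\bar x)\big)^{16t}\le e^{16dt}f(x).$$
Integrating over $K$ gives $D(S)\le e^{32dt}\mu$. An inverse polynomial $\beta$ makes $M\beta\le\epsilon/4$ and $32dt\le\epsilon/2$. The recall is then at least $1-\epsilon/2$, and the precision is at least $e^{-\epsilon/2}(1-\epsilon/2)\ge1-\epsilon$. ■

### 4.3 The Constraints Must Bind

A *statistical query* asks for the mean of a $[-1,1]$-valued function, and is answered to within a given tolerance. We show that for such algorithms the exponent in Theorem 13 must grow as $\gamma$ and $\epsilon$ shrink, even if negatives are available.

**Theorem 17 (Diakonikolas, Kane, and Stewart (2017))** *Let $A$ be a fixed distribution on $\mathbb R$ that matches the first $m$ moments of $\mathcal N(0,1)$ and has finite $\chi^2$-divergence from it. Let $A_v$ be distributed as $A$ along the unit vector $v$ and as an independent standard Gaussian on $v^\perp$. For large $d$, distinguishing $\mathcal N(0,I_d)$ from $A_v$ with $v$ unknown requires $2^{d^{\Omega(1)}}$ statistical queries or tolerance $d^{-\Omega(m)}$.*

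**Theorem 18** *For every $q$ there is an $\epsilon>0$ such that the following holds for large $d$. No algorithm making $d^q$ statistical queries of tolerance $d^{-q}$ to $P$ and $N$ attains precision and recall $1-\epsilon$, with probability $9/10$, on all $\epsilon$-binding intersections of at most two halfspaces under log-concave distributions.*

**Proof:** Fix a large $m$. Let $\phi$ be the standard normal density, and put $\epsilon=\frac14\int_R^\infty\phi$ for a large $R$. Choose a smooth $\psi$ supported in $[-1,1]$ with $\int t^j\psi=\int_R^\infty t^j\phi$ for $0\le j\le m$. Using a fixed dual basis to the monomials, we can make $\psi\to0$ in $C^2$ as $R\to\infty$. Write $\phi+\psi=\phi e^h$. Then $A=\phi e^h\mathbf 1_{t\le R}$ is a density to which Theorem 17 applies.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Define
$$D_v(x_0,x)\propto\exp\big(-\tfrac12(x_0+L)^2-\tfrac12|x|^2+\chi(x_0)h(\langle v,x\rangle)\big),\qquad K_v=\{x_0\ge0,\ \langle v,x\rangle\le R\}.$$
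For large $R$ the exponent is concave, and for large $L$ the target is $\epsilon$-binding. Compare this with the null instance, in which $h=0$ and $K=\{x_0\ge0\}$. Let $P_0$ be its positive distribution.

As $L\to\infty$, the negative distributions of all these instances approach the same Gaussian in total variation. So queries to $N$ can be answered without knowing the instance. Under the positive distribution, $x_0$ has a known law and is independent of $x$, which follows $A_v$ or $\mathcal N(0,I)$.

A successful output $S$ on the null instance has $P_0(S)\ge1-\epsilon$. On instance $v$, the measure $D_v/\mu$ equals $P_0$ on the negative region $\{x_0\ge0,\langle v,x\rangle>R\}$, which has $P_0$-mass $4\epsilon$. Precision $1-\epsilon$ allows $S$ to contain at most $2\epsilon$ of this mass, so $P_0(S)\le1-2\epsilon$. The learner thus distinguishes the two cases, contradicting Theorem 17. ■

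## 5 Conclusions: When the Negatives Can Be Discarded

Whether a rare class needs a large negative sample depends on the shape of the distribution. In Theorem 1, a small cluster of negatives hides beside the positives, and the learner must wait to see it. Log-concavity rules out such clusters, and for halfspaces the entire $1/\mu$ overhead in negatives then disappears, even with noisy labels.

Undersampling is safe in this setting only if the learner is adapted to it. A boundary placed midway between the sampled classes can have vanishing precision. The boundary should be pressed against the positives, with the negatives used only to choose the direction of the pressure. A small negative sample cannot verify the resulting precision, so the guarantee is only as reliable as the assumption.

## 6 Future Work

Our proof of Theorem 13 gives no useful exponent. Can a minority halfspace be learned efficiently from $O(d/\epsilon)$ positives alone? It would also be useful to bring the sample size in Theorem 11 down to $O(d/\eta)$, and to remove its need to know $\eta$.

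Theorems 1 and 8 leave a wide range of distributions between them, including heavy-tailed unimodal ones. We would like to know exactly which families of distributions allow a number of negatives independent of the base rate.
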